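\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\WHVI}{WHVI}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The leading terms that force solvability of weakly homogeneous variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

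\begin{abstract}
Let $K$ be a closed convex set in a finite dimensional real Hilbert space, and let $h$ be a continuous positively homogeneous map of positive degree. We determine exactly when every weakly homogeneous variational inequality on $K$ with leading term $h$ is solvable, and exactly when every such problem with a norm-coercive natural map is solvable. No further assumption is made on $K$ or $h$. Both answers come from a dichotomy: the topological degrees of these problems form either the set of all integers or an explicit finite interval. As consequences, we obtain the converse of the main theorem of Gowda and Sossa (Math Program 177:149--171, 2019), and we find all degenerate leading terms that force solvability although that theorem does not apply. None of them is copositive, so the restrictions on the remainder in an existence theorem of Zheng and Huang cannot be dropped in any degenerate case. We also show that any exact test on the leading term is $\mathsf{C_=P}$-hard, already for matrices on the nonnegative orthant.
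\end{abstract}

\noindent{\bf Key words:} Weakly homogeneous map, variational inequality, norm-coercivity, topological degree, copositivity.

\noindent{\bf Mathematics Subject Classifications:} 90C33, 47H11, 55M25

\section{Introduction}

Gowda and Sossa \cite{GS} used weakly homogeneous maps to treat affine, tensor and polynomial variational inequalities, together with nonlinear equations over cones, by a single method. Throughout, $\HH$ is a real Hilbert space of finite dimension $n$, $C\subseteq\HH$ is a closed convex cone, and $K\subseteq C$ is a nonempty closed convex set with recession cone $P:=K^\infty$. We fix a continuous map $h:C\to\HH$ that is positively homogeneous of degree $\gamma>0$. A continuous map $f:C\to\HH$ is \emph{weakly homogeneous with leading term $h$} if the remainder $f(x)-h(x)$ is $o(\|x\|^\gamma)$ as $\|x\|\to\infty$. The set of these maps is denoted by $\W(h)$.

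The problem $\WHVI(f,K)$ asks for a point $x$ with
\[
x\in K,\qquad \ip{f(x)}{y-x}\ge0\quad\text{for all }y\in K,
\]
that is, with $-f(x)$ in the normal cone $N_K(x)$. Its solution set $\SOL(f,K)$ is the zero set of the natural map $f^{nat}(x):=x-\Pi_K(x-f(x))$, where $\Pi_K$ is the projection onto $K$. The natural map is \emph{norm-coercive} if $\|f^{nat}(x)\|\to\infty$ as $\|x\|\to\infty$ in $K$. We say that $h$ is $R_0$ if $\SOL(h,P)=\{0\}$, and then $\ind(h)$ denotes the index at the origin of the natural map of $\WHVI(h,P)$.

By \cite[Theorem 4.1]{GS}, if $h$ is $R_0$ and $\ind(h)\ne0$, then $\SOL(f,K)$ is nonempty and compact for all $f\in\W(h)$. This extends theorems of Karamardian \cite{Ka} and Gowda \cite{Go}. Further sufficient conditions are given in \cite{MZH,BHZ}. Zheng and Huang \cite{ZH} looked for hypotheses that are easier to verify than the index condition. They proved existence without the $R_0$ property when $h$ is copositive and $f^{nat}$ is norm-coercive, at the price of two restrictions on the remainder. These results leave two questions open.
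\begin{itemize}
\item For which pairs $(h,K)$ is $\WHVI(f,K)$ solvable for every $f\in\W(h)$?
\item For which pairs does norm-coercivity of $f^{nat}$ alone imply solvability?
\end{itemize}

We answer both questions for all $h$ and $K$ by computing which degrees occur in $\W(h)$. Usually a single solution ray of $\WHVI(h,P)$ allows the remainder to produce every integer as the degree. The exceptions are certain rays along which $K$ looks like an edge, and each of these can change the degree by one unit only. The two questions lead to two different notions of an edge. In particular, the answers are not determined by the recession cone.

Section 2 gives an alternative theorem, which reduces both questions to the computation of degrees. Section 3 states and proves the existence criteria. Section 4 compares them with earlier results and discusses the cost of checking them, and Section 5 concludes.

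\section{An alternative theorem}

Since $\dist(x,P)=o(\|x\|)$ on $K$, we have $h-h\circ\Pi_P=o(\|x\|^\gamma)$ on $K$. Moreover, a continuous map $f$ on $K$ with $f-h=o(\|x\|^\gamma)$ extends to the member $h+(f-h)\circ\Pi_K$ of $\W(h)$. We therefore construct maps on $K$ only, and we regard $h$, like every homogeneous map on $P$, as defined on $\HH$ by composition with $\Pi_P$. The polar cone of $P$ is $P^\circ$, so that $N_P(u)=P^\circ\cap u^\perp$ for $u\in P$. Put
\[
\Delta:=\{u\in P:\|u\|=1\},\qquad \Sigma:=\Delta\cap\SOL(h,P),
\]
and fix a point $\bar y\in K$.

Let $D$ be closed and convex, $f$ continuous, and $U$ relatively open in $D$, with $\SOL(f,D)\cap U$ compact. The \emph{index} $i(f,D,U)$ of this set of solutions is the Brouwer degree of the natural map around it. Equivalently, it is the fixed point index of $x\mapsto\Pi_D(x-f(x))$ on $U$. We use its standard properties freely \cite{FP,GD}. It is additive, and it depends only on $f$ and $D$ near the solutions. It is invariant under homotopies of $f$ and $\Pi_D$ along which the solutions in question form a compact set, and hence under multiplication of $f$ by a positive function. A constant map with a nonempty compact solution set has total index $1$, as one sees by adding $s(x-x_0)$, $0\le s\le1$, for a solution $x_0$. If $\SOL(f,K)$ is bounded, we write $\deg(f,K):=i(f,K,K)$.

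The first lemma is the usual normalization argument. Its second part is essentially the theorem of \cite{GS}.

\begin{lemma}\label{blow}
{\rm(i)} Let $x_k\in K$, $\|x_k\|\to\infty$, $x_k/\|x_k\|\to u$ and $a_k/\|x_k\|^\gamma\to a$. If $x_k-\Pi_K(x_k-a_k)$ is bounded, then $u\in\Delta$ and $-a\in N_P(u)$.

{\rm(ii)} If $h$ is $R_0$ and $f\in\W(h)$, then $f^{nat}$ is norm-coercive and $\deg(f,K)=\ind(h)$.
\end{lemma}

\begin{proof}
(i) Clearly $u\in\Delta$. Put $y_k=\Pi_K(x_k-a_k)$ and $v_k=x_k-y_k-a_k\in N_K(y_k)$. Then $v_k\in P^\circ$ and $\ip{v_k}{y_k-\bar y}\ge0$. Normalizing and passing to the limit gives $-a\in P^\circ$ and $\ip{-a}{u}\ge0$. So $-a\in P^\circ\cap u^\perp$.

(ii) By (i), $f^{nat}$ is norm-coercive, and the solutions stay bounded along the segment from $f$ to $h$. We have $\SOL(h,sK)=s\SOL(h,K)$ for $0<s\le1$. As $s\downarrow0$, the sets $sK$ converge to $P$, so $\Pi_{sK}\to\Pi_P$ locally uniformly \cite[Chapter 4]{RW}. Hence $\deg(f,K)=\deg(h,K)=\deg(h,P)$.
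\end{proof}

Next we transfer to variational inequalities the extension theorem of Hopf \cite[Chapter 5]{Hi}: a nowhere vanishing vector field of degree zero on the boundary of a convex body extends to a nowhere vanishing field on the body.

\begin{theorem}\label{alt}
Let $f:K\to\HH$ be continuous with $\SOL(f,K)$ bounded. Then either $\deg(f,K)\neq0$, or there is a continuous map $\tilde f$, equal to $f$ outside a bounded set, with $\SOL(\tilde f,K)=\emptyset$. The two cases exclude each other.
\end{theorem}

\begin{proof}
A change on a bounded set preserves the degree, so the cases are exclusive. Suppose that $\deg(f,K)=0$. Take $x_0$ in the relative interior of $K$, and $R>0$ such that $\|x-x_0\|<R$ for every solution $x$. Put
\[
D=\{x\in K:\|x-x_0\|\le R\},\qquad D'=\{x\in K:R\le\|x-x_0\|\le R+1\}.
\]
The map $T(x)=\Pi_K(x-f(x))$ satisfies $\ip{f(x)}{T(x)-x}\le-\|T(x)-x\|^2$. Hence $a(x)=(1-\eps)T(x)+\eps x_0-x$ satisfies $\ip{f(x)}{a(x)}<0$ on $D'$ for all small $\eps\ge0$. Fix such an $\eps>0$. Then $x+a(x)$ lies in the relative interior of $K$. So $a$ has no zero on the relative boundary $\partial D$, and the Brouwer degree of $-a$ on $D$, computed in the affine hull of $K$, equals $\deg(f,K)=0$.

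By Hopf's theorem there is a nowhere vanishing field $b$ on $D$, parallel to that affine hull, with $b=-a$ on $\partial D$. Let $\tilde f$ equal $b$ on $D$, $(1-s)(-a)+sf$ on $D'$ with $s=\|x-x_0\|-R$, and $f$ elsewhere. There is no solution in the relative interior of $D$, because $b\ne0$. There is none on $\partial D\cup D'$, because there $\ip{\tilde f(x)}{a(x)}<0$ and $x+a(x)\in K$. There is none elsewhere, by the choice of $R$.
\end{proof}

\section{An exact existence result}

For $u\in\Sigma$, the vector $w_u:=-h(u)$ belongs to $N_P(u)\subseteq u^\perp$.

\begin{definition}
A point $u\in\Sigma$ is an \emph{edge direction} if $w_u$ is an interior point of $N_P(u)$ relative to the hyperplane $u^\perp$. In this case put $K_t=\{x\in K:\ip xu=t\}$, let $X_t(v)$ be the set of maximizers of $\ip v\cdot$ on $K_t$, and put
\[
X_t^\eps=\bigcup\{X_t(v):v\in u^\perp,\ \|v-w_u\|\le\eps\}.
\]
The edge direction $u$ is \emph{sharp} if, for some $\eps>0$, the set $X_t^\eps$ is a single point for arbitrarily large $t$. It is \emph{narrow} if $\liminf_{t\to\infty}\diam X_t^\eps<\infty$ for some $\eps>0$.
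\end{definition}

When an edge direction $u$ is fixed, we write $w=w_u$, $t(x)=\ip xu$ and $x'=x-t(x)u$. Choose $\eps_0>0$ so that $N_P(u)$ contains the ball of $u^\perp$ with centre $w$ and radius $2\eps_0$, and let $B$ be the closed concentric ball of radius $\eps_0$. Then
\begin{equation}\label{cone}
\ip vy\le-\eps_0\|y'\|\qquad(v\in B,\ y\in P).
\end{equation}
Suppose that $y\in P$, $t(y)>0$ and $v+su\in N_P(y)$ with $v\in B$. Comparing $y$ with $t(y)u\in P$ gives $\ip vy\ge0$, so $y'=0$. Now put
\[
h_\alpha(x):=h(x)+\alpha\|x\|^{\gamma-1}x .
\]
It follows that, for all small $\alpha\ge0$, the only possible unit solution of $\WHVI(h_\alpha,P)$ in a fixed neighbourhood of $u$ is $u$ itself. For $\alpha>0$ it is not a solution. Consequently, if $\Sigma$ consists of edge directions, then $\Sigma$ is finite and $h_\alpha$ is $R_0$ for small $\alpha>0$. In this case we define
\[
m:=|\Sigma|,\qquad d:=\ind(h_\alpha)\quad(\alpha>0\text{ small}).
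\]
This includes the $R_0$ case, where $m=0$ and $d=\ind(h)$.

\begin{theorem}\label{main}
{\rm(a)} $\WHVI(f,K)$ is solvable for every $f\in\W(h)$ if and only if every $u\in\Sigma$ is a sharp edge direction and $d\notin[0,m]$.

{\rm(b)} $\WHVI(f,K)$ is solvable for every $f\in\W(h)$ with norm-coercive natural map if and only if every $u\in\Sigma$ is a narrow edge direction and $d\notin[0,m]$.
\end{theorem}

An unsolvable problem has degree zero. Conversely, Theorem \ref{alt} makes a problem of degree zero unsolvable without changing it at infinity. So Theorem \ref{main} follows from the next result.

\begin{theorem}\label{spec}
{\rm(a)} The degrees $\deg(f,K)$ of the maps $f\in\W(h)$ with bounded solution set form the set $\{d-m,\dots,d\}$ if every $u\in\Sigma$ is a sharp edge direction, and the set $\mathbb Z$ otherwise.

{\rm(b)} The degrees of the maps $f\in\W(h)$ with norm-coercive natural map form the set $\{d-m,\dots,d\}$ if every $u\in\Sigma$ is a narrow edge direction, and the set $\mathbb Z$ otherwise.
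\end{theorem}

We divide the proof into two cases.

\subsection{All points of $\Sigma$ are edge directions}

Fix $u\in\Sigma$. Write $X_t=X_t^{\eps_0}$ and $\sigma_t(v)=\sup_{x\in K_t}\ip vx$. In this subsection $t$ and $T$ are always large.

\begin{lemma}\label{geom}
{\rm(i)} For $\eps\le\eps_0$, the sets $X_t^\eps$ are nonempty, compact, connected and locally bounded in $t$. Moreover, $\sup_{x\in X_t}\|x-tu\|=o(t)$.

{\rm(ii)} There is a function $\beta(t)\downarrow0$ such that, for all $v\in B$, the function $\sigma_{\cdot}(v)$ is $\beta(t)$-Lipschitz on $[t,\infty)$. A point $x\in K_t$ lies in $X_t(v)$ if and only if $v+su\in N_K(x)$ for some $s$, and every such $s$ lies in $[-\beta(t),0]$.
\end{lemma}

\begin{proof}
The slice $K_t$ meets the ray $\bar y+\R_+u$. In maximizing $v\in B$ over $K_t$ we may therefore keep to the set of $x\in K$ with $t(x)\ge t(\bar y)$ and $\max_{v\in B}\ip v{x-\bar y}\ge0$. By \eqref{cone}, the only asymptotic direction of this set is $u$. This gives all of (i) except connectedness, which holds because $X_t(v)$ is convex and upper semicontinuous in $v$.

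The function $t\mapsto\sigma_t(v)$ is concave and nondecreasing, and by (i) it is $o(t)$ uniformly in $v\in B$. So the supremum $\beta(t)$ over $v\in B$ of its left derivative at $t$ decreases to $0$. Finally, $v+su\in N_K(x)$ means that $x\in X_t(v)$ and that $-s$ is a supergradient of this function at $t$.
\end{proof}

Let $S=\{x\in K:T-1\le t(x)\le T\}$, and let $p:S\to B+\R u$ be continuous. The set $\SOL(-p,S)$ lies in the bounded set $\bigcup_{T-1\le t\le T}X_t$. Its total index is therefore that of a constant map, namely $1$. We call its points with $t(x)=T$ \emph{top solutions}. They are the points $x\in X_T$ with $p(x)-\nu u\in N_K(x)$ for some $\nu\ge0$.

Call $p$ \emph{admissible} if $p(x)\notin N_K(x)$ for all $x\in X_T$. Then solutions with $t(x)<T$ cannot accumulate on $K_T$, so the top solutions have an index, which we denote by $\tau(p)$. It is invariant under admissible homotopies, and hence depends only on the restriction of $p$ to $X_T$. For constant maps,
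\begin{equation}\label{const}
\tau(w+su)=1\quad(s>0),\qquad \tau(w+su)=0\quad(s<-\beta(T)).
\end{equation}
If $f\in\W(h)$ has a bounded solution set, then $-f/T^\gamma=w+o(1)$ on $X_T$, and we put $\tau_u(f):=\tau(-f/T^\gamma)$. By homotopy in $T$, this number is the same for all large $T$.

\begin{lemma}\label{formula}
If $f\in\W(h)$ has a bounded solution set, then $\deg(f,K)=d-\sum_{u\in\Sigma}\tau_u(f)$.
\end{lemma}

\begin{proof}
Choose thin open circular cones $\Gamma_u$ around the rays $\R_+u$, and then a small $\alpha>0$, so that the following holds for $0\le\alpha_1\le\alpha$. At every nonzero $x\in\overline{\Gamma}_u$ we have $\ip xu>\|x\|/2$, $\ip xu>\ip x{\tilde u}$ for all $\tilde u\in\Sigma\setminus\{u\}$, and $\|h_{\alpha_1}(x)/\ip xu^\gamma+w_u\|<\eps_0/2$. Moreover, $\SOL(h_{\alpha_1},P)\setminus\{0\}\subseteq\bigcup_u\Gamma_u$. Put
\[
D=\{x\in K:\ip xu\le T\text{ for all }u\in\Sigma\},\qquad U=D\cap\Big(\{\|x\|<T/2\}\cup\bigcup_u\Gamma_u\Big).
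\]
The set $U$ is bounded. A point $x$ of its boundary in $D$ has norm at least $T/2$ and lies in no $\Gamma_u$. For large $T$, such a point solves none of the problems on $D$ given by the segment from $f$ to $h_\alpha$. If no new constraint is active at $x$, this follows from Lemma \ref{blow}(i). If $\ip xu=T$, then $x\in\partial\Gamma_u$, whereas a solution there would have to lie in $X_T\subseteq\Gamma_u$.

Hence $i(f,D,U)=i(h_\alpha,D,U)$. By additivity and Lemma \ref{blow}(ii), this reads
\[
\deg(f,K)+\sum_u\tau_u(f)=d+\sum_u\tau_u(h_\alpha).
\]
On $X_T$ we have $-h_\alpha/T^\gamma=w-\alpha u+o(1)$. By Lemma \ref{geom}(ii) this map has no top solution, so $\tau_u(h_\alpha)=0$.
\end{proof}

The next lemma is the point at which norm-coercivity produces solutions.

\begin{lemma}\label{rigid}
Let $f\in\W(h)$. Suppose that $u$ is sharp and $\SOL(f,K)$ is bounded, or that $u$ is narrow and $f^{nat}$ is norm-coercive. Then $\tau_u(f)\in\{0,1\}$.
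\end{lemma}

\begin{proof}
In both cases there are $\eps\in(0,\eps_0]$ and arbitrarily large $T$ such that
\begin{equation}\label{big}
\|f^{nat}(x)\|>\diam X_T^\eps\qquad(x\in X_T).
\end{equation}
Let $p=-f/T^\gamma$, so that $p=w+o(1)$ on $X_T$. For $x\in X_T^{\eps/2}$ put $y=\Pi_K(x-f(x))$. Nonexpansiveness of $\Pi_K$ and Lemma \ref{geom}(ii) give
\[
\|x-y\|\le\dist(-f(x),N_K(x))\le(\eps/2+o(1))T^\gamma .
\]
So the vector $\zeta=p(x)+(x-y)/T^\gamma\in N_K(y)$ is within $\eps$ of $w$. If $t(y)=T$, then $y\in X_T^\eps$, which contradicts \eqref{big}. Thus $t(y)-T$ has a constant sign as $x$ ranges over the connected set $X_T^{\eps/2}$.

Now suppose that $x\in X_T$, $\nu\in\R$ and $p(x)-\nu u\in N_K(x)$. Then $x\in X_T^{\eps/2}$. Monotonicity of $N_K$ gives $\ip{\zeta-p(x)+\nu u}{y-x}\ge0$, that is,
\[
\nu\,(t(y)-T)\ge\|x-y\|^2/T^\gamma>0 .
\]
So all such $\nu$ have the same sign. If they are negative, there is no top solution and $\tau(p)=0$. If they are positive, the segment from $p$ to $p+u$ is admissible. So is the segment from $p+u$ to $w+u$, since on $X_T$ its $u$-components are positive. Then $\tau(p)=1$ by \eqref{const}.
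\end{proof}

There is no other restriction on the numbers $\tau_u(f)$. In the next lemma, the words in brackets form a second statement.

\begin{lemma}\label{build}
Let integers $j_u$, $u\in\Sigma$, be given, with $j_u\in\{0,1\}$ whenever $u$ is sharp {\rm[}narrow{\rm]}. Then some $f\in\W(h)$ with bounded solution set {\rm[}norm-coercive natural map{\rm]} satisfies $\tau_u(f)=j_u$ for all $u$.
\end{lemma}

\begin{proof}
\emph{Step 1: the form of $f$.} For each $u$ we shall choose a continuous map $\pi=\pi_u$ on $\{x\in K:t(x)\ge t_0\}$, with $t_0$ large, that tends to $0$ as $t(x)\to\infty$. Using cutoff functions, we then take $f\in\W(h)$ that equals $h(x)-t(x)^\gamma\pi(x)$ far out in a thin cone around each $u$.

By Lemma \ref{geom} there is a continuous function $r(t)\to0$ such that
\begin{equation}\label{r}
\beta(t/2)+t^{-\gamma/2}+\|h(x)/t^\gamma+w\|\le r(t)/4
\end{equation}
for all $x\in K_t$ within distance $\sqrt t$ of $\bigcup_sX_s$. We may replace $r$ by any larger continuous function that tends to $0$.

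Suppose that $x$ tends to infinity along a sequence in $K$, while $\|x-y\|$ stays bounded for $y=\Pi_K(x-f(x))$. By Lemma \ref{blow}(i) we may assume that $x/\|x\|\to u\in\Sigma$. With $t=t(x)$, we have
\[
w+\pi(x)+\xi\in N_K(y),\qquad \xi:=(x-y-h(x))/t^\gamma-w\to0 .
\]
So eventually $y\in X_{t(y)}(v)$ for $v=w+\pi(x)'+\xi'$, and then \eqref{r} gives $\|\xi\|+\beta(t/2)\le r(t)/4$. Lemma \ref{geom}(ii) now yields, with $c_0=\|w\|+\eps_0+1$,
\begin{equation}\label{bad}
|\ip{\pi(x)}u|\le\frac{r(t)}4,\qquad \|v-w-\pi(x)'\|\le\frac{r(t)}4,\qquad \sigma_t(v)-\ip vx\le c_0\|x-y\|.
\end{equation}
It therefore suffices to choose $\pi$ so that, for large $t$, no $v\in u^\perp$ satisfies \eqref{bad} when $y=x$ [when $\|x-y\|$ is bounded]. The same estimates with $y=x$ then show that the segment from $-f/T^\gamma$ to $w+\pi$ is admissible, so that $\tau_u(f)=\tau(w+\pi)$.

If $j_u=1$ we take $\pi=r(t)u$, and if $j_u=0$ we take $\pi=-r(t)u$; see \eqref{const}. It remains to treat $j_u=1-k$, $k\neq0$, when $u$ is not sharp [not narrow]. Letting $r$ tend to zero slowly enough, we may then assume that $r(t)\diam X_t^{r(t)/2}$ is positive for large $t$ [tends to infinity].

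\emph{Step 2: a direction in which the slices are wide.} In this step $a$ and $e$ denote unit vectors of $u^\perp$, and $r=r(t)$. Define the continuous functions
\begin{align*}
Q(t,e)&=\min\Big\{\sigma_t(v_+)+\sigma_t(v_-)-2\sigma_t\Big(\frac{v_++v_-}2\Big):v_\pm\in u^\perp,\ \|v_\pm-(w\pm4re)\|\le\frac r4\Big\},\\
L(t)&=\max_a\ \min\{Q(t,e):|\ip ae|\ge1/2\}.
\end{align*}
We claim that $L(t)\ge\frac r8\diam X_t^{r/2}$. Take $x_t\in X_t(w)$ and put $\varphi(z)=\sigma_t(w+z)-\ip{w+z}{x_t}$ for $z\in u^\perp$. This function is convex and nonnegative, and $\varphi(0)=0$. Let $A=\varphi(ra)$ be its maximum on the ball $\|z\|\le r$.

If $x\in X_t(w+z)$ and $\|z\|\le r/2$, then $x-x_t$ is a subgradient of $\varphi$ at $z$, so $\|x-x_t\|\le2A/r$. Thus $A\ge\frac r4\diam X_t^{r/2}$. A subgradient at the maximum point $ra$ is a nonnegative multiple of $a$, so $\varphi(z)\ge A$ whenever $\ip az\ge r$. If $|\ip ae|\ge1/2$, this applies to one of the points $v_\pm-w$. Their midpoint has norm at most $r/4$, so $\varphi\le A/4$ there. Hence $Q(t,e)\ge A/2$, which proves the claim.

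Thus $L(t)>0$ [$L(t)\to\infty$]. By continuity, $[t_0,\infty)$ splits into a locally finite sequence of compact intervals, on each of which a single vector $a$ satisfies $Q(t,e)>L(t)/2$ whenever $|\ip ae|\ge1/2$. Choose signs so that consecutive vectors $a$ have nonnegative inner product. The caps $\{e:\ip ae\ge1/2\}$ are path connected, and consecutive caps meet at the bisector. So there is a continuous function $e(t)$ with $Q(t,e(t))>L(t)/2$.

\emph{Step 3: the choice of $\pi$.} Let $A_\pm$ be the set of $x\in K$, with $t=t(x)\ge t_0$, such that $\sigma_t(v)-\ip vx\le L(t)/4$ for some $v\in u^\perp$ within $r/4$ of $w\pm4re(t)$. These sets are closed. They are disjoint, because a common point would give $Q(t,e(t))\le L(t)/2$. Take a continuous $\theta:K\to[0,1]$ with $\theta=0$ on $A_-$ and $\theta=1$ on $A_+$. Let $\kappa=(\kappa_1,\kappa_2)$ run clockwise around the boundary of the square $[-1,1]^2$, at constant speed and with period $1$, starting from $\kappa(0)=(0,1)$. Put
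\[
\pi(x)=r(t)\big(4\kappa_1(k\theta(x))\,e(t)+\kappa_2(k\theta(x))\,u\big),\qquad t=t(x).
\]
Suppose that \eqref{bad} holds with $c_0\|x-y\|\le L(t)/4$. Then $|\kappa_2|\le1/4$, so $\kappa_1=\pm1$ and $x\in A_\pm$. But then $k\theta(x)$ is an integer and $\kappa_2=1$, a contradiction. So $\pi$ has the property required in Step 1.

\emph{Step 4: the index.} Define $p=w+\pi$ on $S$, with $r$ and $e$ frozen at their values for $t=T$. A solution with $\kappa_2>0$ is a top solution, because $u\in P$. A top solution cannot have $\kappa_2=-1$, because $r>\beta(T)$. It cannot have $\kappa_1=\pm1$ either, because it would then lie in $A_\pm$. Thus the top solutions are exactly the solutions at which $\kappa(k\theta)$ lies on the upper side of the square, and there is no solution at the two upper corners.

Suppose that $0<\vartheta<1$ and $\kappa(k\vartheta)=(\pm1,1)$. Then $p$ equals the constant $w\pm4re+ru$ on $\{\theta=\vartheta\}$. By a linear homotopy, $J(\vartheta):=i(-p,S,\{\theta<\vartheta\})$ can be computed with this constant, whose solution set is $X_T(w\pm4re)\subseteq A_\pm$. So $J=1$ at the left corner and $J=0$ at the right corner. Set $J(0)=0$ and $J(1)=1$, the total index. Then $\tau(p)$ is the sum of the increments of $J$ over the intervals on which $\kappa(k\vartheta)$ lies on the upper side. For $k>0$, the first and last increments are $0$ and the other $k-1$ equal $-1$. For $k<0$, all $|k|+1$ increments equal $1$. In both cases $\tau(p)=1-k$.
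\end{proof}

\subsection{Some point of $\Sigma$ is not an edge direction}

Here $\Sigma$ may be a complicated compact set. We shall show that $h$ is the limit of a continuous path of $R_0$ maps with any prescribed index.

On the open set $\Omega=\HH\setminus P^\circ$ define $\rho(z)=\Pi_Pz/\|\Pi_Pz\|\in\Delta$. This map is locally Lipschitz, and its \emph{fibres} $\rho^{-1}(x)=\{sx:s>0\}+N_P(x)$ are convex.

Let $p:\Delta\to\HH$ be continuous. Call $x\in\Delta$ an \emph{eigenvector} of $p$ if $\Pi_Pp(x)=\lambda x$ for some $\lambda>0$. Its \emph{eigenvalue} is $\lambda=\ip{p(x)}x$. Eigenvectors correspond to the fixed points $z=p(x)$ of $p\circ\rho$. The \emph{index} of a compact set of eigenvectors, isolated from the others, is the fixed point index of $p\circ\rho$ around the corresponding points. Multiplying $p$ by a positive function changes neither the eigenvectors nor these indices.

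Let $h[p]$ be the homogeneous map of degree $\gamma$ that equals $x-p(x)$ on $\Delta$. It is $R_0$ exactly when $1$ is not an eigenvalue of $p$. We denote the set of such $p$ by $\RR$. For $p\in\RR$,
\begin{equation}\label{eig}
\ind(h[p])=1-(\text{index of the eigenvectors with eigenvalue}>1).
\end{equation}
Indeed, put $\tilde p(x)=\min\{\|x\|,1\}\,p(x/\|x\|)$ on $P$, with $\tilde p(0)=0$. The bounded map $\tilde p\circ\Pi_P$ has total fixed point index $1$. Its nonzero fixed points are those of $p\circ\rho$ with eigenvalue $>1$, and the two maps agree near them. Its index at $0$ is $\ind(h[p])$, by commutativity of the fixed point index and because $x-\tilde p(x)$ is a positive multiple of $h[p](x)$ for $0<\|x\|\le1$.

We need a classification of local maps up to otopy, a notion due to Becker and Gottlieb \cite{BG}. The corresponding result for vector fields on manifolds is known; see also \cite{Ba}. In our setting the map $\rho$ is nonsmooth and may collapse large sets.

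Let $V\subseteq\Omega$ be open. A \emph{local map} into $V$ is a continuous map from an open subset of $\Delta$ to $V$ whose set of eigenvectors is compact. Its index is the index of that set. An \emph{otopy} is a continuous map $\Phi$ from an open subset of $\Delta\times[0,1]$ to $V$ for which $\{(x,s):\rho(\Phi(x,s))=x\}$ is compact. Its slices at $s=0$ and $s=1$ are called \emph{otopic}. This is an equivalence relation, and a local map is otopic to its restriction to any open neighbourhood of its eigenvectors.

\begin{lemma}\label{otopy}
Let $V$ be connected and meet every fibre in a convex set. Then two local maps into $V$ with the same index are otopic.
\end{lemma}

\begin{proof}
In this proof fibres are taken inside $V$. If $\rho\equiv x_0$ on $V$, then $V$ is convex. A local map has index $1$ or $0$ according as its domain contains $x_0$ or not, and the claim is clear. So assume that $\rho$ is not constant.

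Call $z$ \emph{regular} if $\rho$ is differentiable at $z$ and $D\rho(z)\ne0$. The fibre through a regular point $z$ is convex, so it lies in the null set $z+\ker D\rho(z)$. On any connected open set where $\rho$ is not constant, the regular points have positive measure, and hence lie in infinitely many fibres.

\emph{Step 1: normal forms.} After restricting a local map, approximate it by a smooth map $p$ and add a small constant $b$. By Rademacher's theorem and the area formula \cite{EG}, almost every $b$ has the following property. At each solution $z_0$ of $z-p(\rho(z))=b$, the derivative $A=D\rho(z_0)$ exists and $\det(I-GA)\ne0$, where $G=Dp(x_0)$ and $x_0=\rho(z_0)$. There are then finitely many solutions, and the index of each is the sign of this determinant.

On a small neighbourhood of $x_0$, we may deform the map to $z_0+G(x-x_0)$ and then move $G$ along any path on which $\det(I-GA)\ne0$. The fixed point $z_0$ stays uniformly isolated during these deformations. Write $A=A_1A_2$ with $A_1$ injective and $A_2$ surjective. Then $\det(I-GA)=\det(I-A_2GA_1)$, and $G\mapsto A_2GA_1$ is a linear surjection onto the square matrices of size $\operatorname{rank}A$. So any two matrices $G$ that give the same sign are joined by such a path.

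For index $1$ we can therefore reach $G=0$, that is, the constant map $z_0$ near $x_0$. We call this a \emph{sink} at $z_0$. For index $-1$ the point $z_0$ is regular and the germ is unique up to otopy. We call it a \emph{saddle} at $z_0$. Thus every local map is otopic to a finite configuration of sinks and saddles in distinct fibres. Moving a sink along a path in $V$ that avoids the fibres of the other members is an otopy.

We may also place all members at regular points outside any prescribed finite family of fibres. For saddles this holds for almost every $b$. For a sink with fibre $F$, remove the fibres of the other members from $V$, and consider the component that contains $F$. If $\rho$ were constant on it, then $F$ would be open and closed in $V$, which is excluded. So the sink can be moved to a suitable regular point of this component.

Hence both given local maps may be taken to be configurations on one finite set of regular points in distinct fibres, which we call \emph{sites}. A configuration gives each site the value $1$ (sink), $-1$ (saddle) or $0$ (empty).

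\emph{Step 2: cancellation.} Let $z_0$ be regular and let $D\rho(z_0)e\ne0$. Choose a linear functional $\ell$ with $\ell(D\rho(z_0)e)=1$. For $x$ near $x_0=\rho(z_0)$ and small $|s|$, put
\[
p_s(x)=z_0+\min\{2\ell(x-x_0),s\}\,e .
\]
The fixed points of $p_s\circ\rho$ are the points $z_0+\eta e$ with $\eta=\min\{2\eta+o(\eta),s\}$. There are none for $s<0$. For $s\ge0$ they are given by $\eta=0$ and $\eta=s$, and for $s>0$ these are a saddle and a sink. So a saddle at $z_0$ and a sink at $z_0+se$ can be created or cancelled by an otopy near $x_0$.

\emph{Step 3: moves between sites.} Call two sites \emph{adjacent} if they are joined by a path in $V$ that avoids the fibres of all other sites. Since $V$ is connected and the fibres are disjoint, relatively closed and convex, the resulting graph is connected.

For adjacent sites, the path can be chosen so that its interior avoids their own fibres too, and so that at each endpoint $z_0$ it starts along a segment whose direction is not in $\ker D\rho(z_0)$. To see this, keep only the part from the last visit to the first fibre until the next visit to the second. Let $z_1$ be an end of this part, lying in the fibre $F$ of the site $z_0$. Take a convex open neighbourhood $N\subseteq V$ of $[z_0,z_1]$ that misses the fibres of the other sites. Stop the path in $N\setminus F$ shortly before $z_1$, move slightly to a point outside $z_0+\ker D\rho(z_0)$, and go straight to $z_0$.

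Along this path a sink can move to an empty site or, by Step 2, cancel a saddle. A saddle can also move to an empty site: create a pair there, and let the new sink cancel the old saddle. Thus the moves
\[
(1,0)\leftrightarrow(0,1),\qquad(-1,0)\leftrightarrow(0,-1),\qquad(1,-1)\leftrightarrow(0,0)\leftrightarrow(-1,1)
\]
on adjacent sites are otopies. On a connected graph they generate all permutations of the values and all cancellations. So they connect any two configurations with the same sum.
\end{proof}

Let $g(x)=x-h(x)$ on $\Delta$, so that $h=h[g]$. For $u\in\Sigma$ we have $g(u)=u+w_u$. By the description of the fibres, \emph{$u$ is an edge direction if and only if $\rho$ is constant near $g(u)$.} Maps on $\Delta$ carry the maximum norm.

\begin{lemma}\label{access}
Suppose that some point of $\Sigma$ is not an edge direction.

{\rm(i)} Every neighbourhood of $g$ contains maps $q\in\RR$ with any prescribed value of $\ind(h[q])$.

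{\rm(ii)} For each $\eps>0$ there is $\delta>0$ such that every $p\in\RR$ with $\|p-g\|<\delta$ can be joined to maps arbitrarily close to $g$ by paths in $\RR$ that stay within $\eps$ of $g$.
\end{lemma}

\begin{proof}
Put $\mu(x)=\ip{g(x)}x-1$. Choose $c\in(0,1/8)$ with $c+4c(\|g\|+c)<\eps$ such that $\{z\in\Omega:\mu(\rho(z))=c\}$ is a null set. The last requirement excludes only countably many $c$. The open set
\[
W=\{z\in\Omega:\|z-g(\rho(z))\|<c,\ |\mu(\rho(z))|<c\}
\]
contains the compact set $g(\Sigma)$ and meets every fibre in a convex set. So Lemma \ref{otopy} applies to its components, and different components have disjoint images under $\rho$.

Call a component $V$ \emph{free} if it contains $g(u_V)$ for some $u_V\in\Sigma$ that is not an edge direction, and fix one such $u_V$. There are finitely many free components, and at least one. Let $\Sigma_0$ be the set of $u\in\Sigma$ for which $g(u)$ lies in no free component. It is compact and consists of edge directions, so it is finite. Let $W_0$ be the union of the free components and of small open balls around the points $g(u)$, $u\in\Sigma_0$, on which $\rho\equiv u$. By compactness there is $\delta\in(0,c/3)$, smaller than the radii of these balls, such that
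\begin{equation}\label{W0}
\|p-g\|<\delta,\quad x\in\Delta,\quad \Pi_Pp(x)=x\qquad\Longrightarrow\qquad p(x)\in W_0 .
\end{equation}
If $p$ is as in (ii), then each $u\in\Sigma_0$ is an eigenvector of $p$, so $\ip{p(u)}u-1$ has a sign $s_u\in\{1,-1\}$. For (i), choose the signs $s_u$ arbitrarily.

\emph{Step 1: the endpoint $q$.} Let $\eta>0$ be small. Choose a smooth map $g_1$ within $\eta$ of $g$ such that $\ip{g_1(u)}u-1$ has the sign $s_u$ for $u\in\Sigma_0$, and such that $g_1\equiv g(u_V)$ on a neighbourhood $D_V$ of each $u_V$. We take the sets $D_V$ open in $\Delta$, pairwise disjoint, disjoint from $\Sigma_0$, and contained in $\{\mu<c/3\}$. Let $B_V\subseteq V$ be a closed ball around $g(u_V)$, of radius at most $\eta$, with $\rho(B_V)\subseteq D_V$.

The locally Lipschitz map $z\mapsto z-g_1(\rho(z))$ sends the null sets $\{\|\Pi_Pz\|=1\}$ and $\{\mu\circ\rho=c\}$ to null sets. So, for almost every small $b$, the map $g_1+b$ lies in $\RR$ and has no eigenvector with $\mu=c$. It also keeps the signs $s_u$ and sends $D_V$ into $B_V$.

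Since $\rho$ is not constant on $B_V$, for any $N\ge0$ there are points $z_1,\dots,z_N\in B_V$ in distinct fibres. Alter $g_1+b$ on a compact part of $D_V$, keeping its values in $B_V$, so that it equals $z_i$ near $\rho(z_i)$. The eigenvectors in $D_V$ lie in $\rho(B_V)$, and they have total index $1$ by a linear homotopy to a constant. They consist of $N$ sinks and a compact remainder of index $1-N$. All their eigenvalues lie in $[1-\eta,1+\eta]$.

Now multiply the map by $1+2\eta\theta$, where $\theta:\Delta\to[-1,1]$ is continuous, supported in $D_V$, and equal to $\pm1$ on the sinks and $\mp1$ on the remainder. Doing this for every free $V$ gives $q\in\RR$ with $\|q-g\|=O(\eta)$. The eigenvectors in $D_V$ with eigenvalue $>1$ have index $N$ or $1-N$, as we please, and so any prescribed index. With \eqref{eig}, this proves (i). For (ii), take $\eta$ so small that $\|q-g\|<\delta$ and $q(D_V)\subseteq V$.

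\emph{Step 2: matching the indices.} Let $\bar p$ be a continuous pointwise convex combination of $p$ and $q$ that equals $p$ on $\{\mu\le c/3\}$ and $q$ on $\{\mu\ge2c/3\}$. It does not depend on the alterations in the sets $D_V$. The segment from $p$ to $\bar p$ lies in $\RR$, because along it an eigenvector with $\mu\ge c/3$ has eigenvalue greater than $1+\mu-\delta>1$.

For a map $p_*$ on the segment from $\bar p$ to $q$, no eigenvector has $\mu=c$. Every eigenvector $x$ with $\mu(x)<c$ and eigenvalue $\ge1$ satisfies $p_*(x)\in W$. Let $E_V(p_*)$ be the set of eigenvectors $x$ with eigenvalue $>1$ and $p_*(x)\in V$. For $p_*=\bar p$ and $p_*=q$ these sets are compact, and all but finitely many are empty.

If $V$ is not free, then no eigenvector with value in $V$ has eigenvalue $1$ anywhere on the segment. Indeed, by \eqref{W0} it would belong to $\Sigma_0$, and this is excluded by the signs $s_u$. So $E_V(\bar p)$ and $E_V(q)$ have the same index. If $V$ is free, we arrange the same equality by the choices in Step 1.

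\emph{Step 3: the path.} For each $V$, Lemma \ref{otopy} gives an otopy between the restrictions of $\bar p$ and $q$ to small neighbourhoods of $E_V(\bar p)$ and $E_V(q)$. The eigenvector sets of these finitely many otopies are compact and disjoint. Let $E\subseteq\Delta\times[0,1]$ be their union. After shrinking the domains, the otopies combine to one map $\Phi$ on an open set $O\supseteq E$, on which $\|\Phi(x,s)-g(x)\|<c$ and $|\mu(x)|<c$. Take a cutoff function $\psi$ with compact support in $O$ and equal to $1$ near $E$, and put
\[
p_s=\psi\Phi+(1-\psi)\big((1-s)\bar p+sq\big).
\]
Then $p_0=\bar p$, $p_1=q$ and $\|p_s-g\|<c$.

Let $F$ be the compact set of pairs $(x,s)$ such that $x$ is an eigenvector of $p_s$ with eigenvalue $\ge1/2$. It contains $E$, and it has no point with $\mu=c$. So $F^+=E\cup(F\cap\{\mu>c\})$ is open and closed in $F$. The eigenvalues exceed $1-2c$ on $F^+$ and are below $1+2c$ on $F\setminus F^+$. Choose a continuous $\theta:\Delta\times[0,1]\to[-1,1]$ equal to $1$ on $F^+$ and $-1$ on $F\setminus F^+$. Since
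\[
(1+4c)(1-2c)>1,\qquad(1-4c)(1+2c)<1,\qquad(1+4c)/2<1,
\]
the path $(1+4c\theta)p_s$ lies in $\RR$. For $s=0$ and $s=1$, the set $F^+$ consists exactly of the eigenvectors of $p_s$ with eigenvalue $>1$. At both ends, the factor $1+4c\theta$ can therefore be deformed linearly to $1$ within $\RR$. Altogether we have joined $p$ to $q$ within distance $c+4c(\|g\|+c)<\eps$ of $g$.
\end{proof}

\begin{lemma}\label{free}
If some point of $\Sigma$ is not an edge direction, then for every $k\in\mathbb Z$ there is $f\in\W(h)$ with norm-coercive natural map and $\deg(f,K)=k$.
\end{lemma}

\begin{proof}
Let $\delta_j$ correspond to $\eps=1/j$ in Lemma \ref{access}(ii). Start from a map $q\in\RR$ within $\delta_1$ of $g$ with $\ind(h[q])=k$. Join it to a map within $\delta_2$ of $g$, join that one to a map within $\delta_3$, and so on. This gives a continuous path $h^s$, $s\ge0$, of homogeneous $R_0$ maps with $\ind(h^0)=k$, which converges to $h$ uniformly on $\Delta$ as $s\to\infty$.

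By Lemma \ref{blow}(i) and compactness of $[0,j]$, there is a strictly increasing sequence $R_j\to\infty$ such that
\[
\|x-\Pi_K(x-h^s(x))\|\ge j\qquad(0\le s\le j,\ x\in K,\ \|x\|\ge R_j).
\]
Let $s(\cdot)$ be continuous and nondecreasing, with $s=0$ on $[0,R_2]$ and $s(R_{j+1})=j-1$. Then $f(x)=h^{s(\|x\|)}(x)$ belongs to $\W(h)$, and $\|f^{nat}(x)\|\ge j$ for $R_j\le\|x\|\le R_{j+1}$. All solutions for $f$ and for $h^0$ lie in $\{\|x\|<R_1\}$, where the two maps agree. So $\deg(f,K)=\deg(h^0,K)=k$ by Lemma \ref{blow}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
If $\Sigma$ consists of edge directions, combine Lemmas \ref{formula}, \ref{rigid} and \ref{build}. Otherwise apply Lemma \ref{free}, and note that a norm-coercive natural map has a bounded zero set.
\end{proof}

For the most common feasible sets, the conditions simplify.

\begin{corollary}\label{simple}
If $K$ is a cone, every edge direction is sharp. If $K$ is a polyhedron, every edge direction is narrow. For $K=\R^n_+$, each of the two solvability properties in Theorem \ref{main} holds if and only if $\Sigma$ consists of coordinate vectors $e_i$ with $h_j(e_i)>0$ for all components $j\ne i$, and $d\notin[0,m]$.
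\end{corollary}

\begin{proof}
For a cone, \eqref{cone} gives $X_t=\{tu\}$. A polyhedron is the sum of a compact set and $P$. If $x=a+y\in X_t(v)$ is decomposed accordingly, then $\ip vx\ge\ip v{\bar y}$ and \eqref{cone} bound $\|y'\|$, so $\diam X_t$ is bounded. For the orthant, $N_P(u)$ has dimension $n-1$ only at the coordinate vectors.
\end{proof}

\section{Comparisons with related results}

We begin with the theorem of Gowda and Sossa recalled in the introduction. Its converse holds on every closed convex set.

\begin{corollary}\label{conv}
{\rm(i)} $\SOL(f,K)$ is nonempty and compact for every $f\in\W(h)$ if and only if $h$ is $R_0$ and $\ind(h)\ne0$.

{\rm(ii)} Suppose that $\dim N_P(u)\le n-2$ for all $u\in\Delta$. If $h$ is not $R_0$, or has index zero, then some $f\in\W(h)$ has a norm-coercive natural map and no solution.
\end{corollary}

\begin{proof}
(i) In view of Lemma \ref{blow}(ii) and Theorem \ref{main}, it suffices to produce an unbounded solution set from a point $u\in\Sigma$. Put $x_k=\Pi_K(k(u+w_u))$. Then $x_k/k\to\Pi_P(u+w_u)=u$, and $v_k=k^\gamma(u+w_u-x_k/k)\in N_K(x_k)$ satisfies $h(x_k)+v_k=o(k^\gamma)$. Adding to $h$ bump functions supported in disjoint unit balls gives $f\in\W(h)$ with $f(x_k)=-v_k$ along a subsequence.

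(ii) There are no edge directions, so Theorem \ref{main}(b) applies.
\end{proof}

Part (ii) applies when $P$ is $\R^n$ with $n\ge2$, a second-order cone with $n\ge3$, the cone of positive semidefinite matrices of order at least $2$, or a product of such cones. On other sets, Theorem \ref{main} gives new existence results.

\begin{example}
Let $C=\R^3$, $P=\R^3_+$ and $h(x)=Mx$, where
\[
M=\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&0\end{pmatrix}.
\]
A solution of $\WHVI(h,P)$ with $x_3>0$ has $x_1=x_2=0$, and a solution with $x_3=0$ is zero. Since $Me_3=(2,2,0)^{\mathsf T}$, the set $\Sigma=\{e_3\}$ consists of one edge direction. Let $\mathbf 1$ be the vector of ones. On $P$, the map $(M+\alpha I)x+\mathbf 1$ has the solutions $0$, $e_1/(1-\alpha)$ and $e_2/(1-\alpha)$, with indices $1$, $-1$ and $-1$. Hence $m=1$ and $d=-1$. The following three sets all have the recession cone $P$.
\begin{itemize}
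\item For $K=\R^3_+$, the direction $e_3$ is sharp. The problem with the map $Mx+b(x)$ is solvable for every continuous $b(x)=o(\|x\|)$.
\item For $K=\{x\in\R^3_+:x_1+x_2\ge1\}$ and small $\eps$, the set $X_t^\eps$ is a segment of length $\sqrt2$. So $e_3$ is narrow but not sharp. Some problems with leading term $h$ are unsolvable, but all those with a norm-coercive natural map are solvable.
\item For $K=\{x:x_3\ge0,\ x_1+x_2\ge0,\ \min\{x_1,x_2\}\ge-\sqrt{x_3}\}$, the segment has length $2\sqrt{2t}$. So $e_3$ is not narrow, and some problem with a norm-coercive natural map is unsolvable.
\end{itemize}
Since $h$ is neither $R_0$ nor copositive, the two existence statements follow neither from \cite[Theorem 4.1]{GS} nor from \cite{ZH}.
\end{example}

Second, we consider the theorem of Zheng and Huang.

\begin{theorem}[\cite{ZH}]\label{zh}
Let $0\in K$ and $f\in\W(h)$. Suppose that $\ip{h(x)}x\ge0$ on $K$ and that $f^{nat}$ is norm-coercive. Suppose also that, for all $x\in K$ of large norm, $f(x)-h(x)$ is not a negative multiple of $x$ and $\|f(x)-h(x)\|\le\|f^{nat}(x)\|$. Then $\SOL(f,K)$ is nonempty and compact.
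\end{theorem}

This theorem restricts the remainder, so it is not contained in Theorem \ref{main}. The next corollary shows that some such restriction is needed for every leading term for which it goes beyond \cite[Theorem 4.1]{GS}. Note that copositivity on $K$ implies copositivity on $P$.

\begin{corollary}
Suppose that $\ip{h(x)}x\ge0$ on $P$ and that $h$ is not $R_0$. Then some $f\in\W(h)$ has a norm-coercive natural map and no solution.
\end{corollary}

\begin{proof}
By Theorem \ref{main}(b), we may assume that $\Sigma$ consists of edge directions. The segment from $h_\alpha$ to $\|x\|^{\gamma-1}x$ consists of strictly copositive maps, so $d=1$. Since $m\ge1$, we have $d\in[0,m]$.
\end{proof}

Last, we return to the aim in \cite{ZH} of replacing the index by conditions that are easier to check. By Theorem \ref{main}, an exact test on the leading term must decide whether the index of an $R_0$ map vanishes. Computing degrees of polynomial maps is known to be hard \cite{BC}. A reduction of Roune and S\'aenz-de-Cabez\'on \cite{RS} shows that our decision problem is hard even for linear leading terms.

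\begin{theorem}
Given a symmetric $R_0$ matrix $M$ with entries in $\{-1,0,2\}$, it is $\mathsf{C_=P}$-hard to decide whether some problem on $\R^n_+$ with leading term $Mx$ is unsolvable. In particular, this decision problem lies outside the polynomial hierarchy unless the hierarchy collapses.
\end{theorem}

\begin{proof}
Let $G$ be a graph with adjacency matrix $A$, and put $M=2A-I$. The smallest positive coordinate of a nonzero solution for $Mx$ would satisfy $x_i=2\sum_{j\sim i}x_j$, which is impossible. So $M$ is $R_0$. A solution for $Mx+\mathbf 1$ satisfies $x_i=1+2\sum_{j\sim i}x_j$ on its support. Hence the solutions are the indicator vectors of the independent sets $S$ of $G$. They are strictly complementary, with index $\operatorname{sgn}\det M_{SS}=(-1)^{|S|}$. Therefore
\[
\ind(M)=\iota(G):=\sum_{S\text{ independent}}(-1)^{|S|},
\]
and by Theorem \ref{main} an unsolvable problem exists exactly when $\iota(G)=0$.

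Let $\#\phi$ be the number of satisfying assignments of a CNF formula $\phi$ in $N$ variables. The proof of \cite[Theorem 1]{RS} constructs, in polynomial time, a graph with $\iota=(-1)^N\#\phi$. The function $\iota$ is multiplicative under disjoint unions, and it equals $-1$ for an edge and $-2$ for a triangle. So, given formulas $\phi$ and $\psi$, we can construct graphs with the values $\#\phi$, $-\#\psi$ and $2$. The join of two graphs has the value $\iota(G_1)+\iota(G_2)-1$, so the join of these three has $\iota=\#\phi-\#\psi$. Deciding whether $\#\phi=\#\psi$ is $\mathsf{C_=P}$-complete. The last assertion follows from Toda's theorem $\mathsf{PH}\subseteq\mathsf{P^{\#P}}$ \cite{To}, because $\mathsf{P^{\#P}}\subseteq\mathsf{NP^{C_=P}}$ by guessing the answers of the oracle.
\end{proof}

By comparison, copositivity and the $R_0$ property of a rational matrix can be decided in $\mathsf{coNP}$. Unless the hierarchy collapses, no fixed combination of conditions of this kind can be exact.

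\section{Conclusions}

We have determined all degrees that occur for a given leading term on a given closed convex set, with and without norm-coercivity of the natural map. This decides when the leading term forces solvability and when norm-coercivity suffices. Beyond the theorem of Gowda and Sossa, this happens only when the recession problem has finitely many solution rays, all of edge type, and it never happens for a copositive leading term. The necessity statements use the full class of continuous remainders. For smaller classes, such as polynomial remainders, the conditions remain sufficient, and we make no claim that they are necessary.

\end{document}
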